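# A Short Proof of Dimension-Free Rates for SGD with Low-Dimensional Gradients, and a Counterexample to Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasiviswanathan [2021] stated that SGD over a convex set $\mathcal C$ keeps its dimension-free rates when it sees only random projections of the gradients, with the projection dimension governed by the Gaussian width of $\mathcal C$. His algorithm takes a step in the low-dimensional space and lifts the result back. We show that the theorem is false as printed: on a strongly convex quadratic, the error of that algorithm can stay bounded away from zero. We then give a short proof of the announced convex, strongly convex and nonconvex rates for a simpler update, with the same oracle and step sizes and, for sets of diameter at least one, the same projection dimensions. The proof uses one Gaussian conditioning argument and the optimality condition for a projection. It needs no embedding theorem. We also give projection dimensions at which the original algorithm does attain the rates.

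## 1 INTRODUCTION

Let $\mathcal C\subset\mathbb R^d$ be compact and convex. We study the problem

$$\min_{w\in\mathcal C}F(w).\tag{1}$$

Projected stochastic gradient descent (SGD) solves (1) in a number of steps that does not depend on $d$, but each step reads a gradient with $d$ coordinates. Kasiviswanathan [2021], cited below as [K21], asked whether a random projection $\Phi\hat g\in\mathbb R^m$ of each stochastic gradient $\hat g$ is enough. His main result (Theorems 2.3 and 2.4 there) says that it is, with $m$ proportional to the squared Gaussian width of $\mathcal C$.

His algorithm, CompSGD, computes

$$\theta_t=\Pi_{\Phi_t\mathcal C}(\Phi_tw_t-\eta_t\Phi_t\hat g_t),\qquad w_{t+1}\in\{w\in\mathcal C:\Phi_tw=\theta_t\}.\tag{2}$$

Any such *lift* $w_{t+1}$ is allowed, and the recommended one minimizes the Minkowski functional of $\mathcal C$.

### 1.1 OUR RESULTS

The printed result cannot be proved for (2), because both of its strongly convex parts are false (Theorem 3.1). We prove its guarantees for the update

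$$w_{t+1}=\Pi_{\mathcal C}\big(w_t-\eta_t\Phi_t^\top(\Phi_t\hat g_t)\big).$$

The error $\Phi^\top\Phi g-g$ has length about $\|g\|\sqrt{d/m}$. However, it enters the analysis only through inner products with differences of points of $\mathcal C$. Given $\Phi g$, its main part is Gaussian, so the definition of Gaussian width bounds these inner products directly.

**(a) Convex and strongly convex functions.** We obtain the three last-iterate rates of [K21, Theorem 2.3]. In the general convex case, the projection dimension need only grow like $t$ instead of $t^2$ (Theorem 2.3).

**(b) Nonconvex smooth functions.** We obtain the guarantee of [K21, Theorem 2.4], with the same orders of projection dimension, batch size and iteration count (Theorem 2.4).

**(c) The lifting algorithm.** For (2) with any lift, the general convex rate holds with dimensions growing like $t^2$, as in [K21]. The strongly convex rates hold with growth $t^3$, and this exponent is optimal. The nonconvex guarantee holds after the dimension is enlarged by a factor independent of the accuracy (Theorem 3.2).

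**Reading of the hypotheses.** Besides changing the update, we make three points explicit.

1. Width is measured relative to the diameter of $\mathcal C$. For diameter at least one, the dimensions of [K21] satisfy our conditions. Without a normalization, no algorithm attains the rates (Remark A.2).
2. The $1/T$ last-iterate rate uses smoothness *at the minimizer*, as the proof in [K21] does. Otherwise it fails even for uncompressed SGD (Remark A.3). We show that a weighted average attains the rate without this assumption.
3. The moment bounds on the oracle hold at every point of $\mathcal C$. All expectations and probabilities include the random matrices.

### 1.2 RELATED WORK

**Lifting.** The analysis in [K21] rests on its Lemma 2.2, which applies Gordon's embedding theorem to vectors rescaled to unit length. The width of this rescaled set is not controlled by that of $\mathcal C$. For the $\ell_1$-ball, it is the whole sphere. Huang et al. [2023] study optimization, stability and generalization for CompSGD; we do not assess their results here. We know of no earlier correction of [K21], and we use none of its lemmas.

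**Back-projection.** The direction $\Phi^\top\Phi g$ is standard in random-direction and sketching methods [Nesterov and Spokoiny, 2017, Song et al., 2023], where the usual analysis pays a variance factor of order $d/m$. The closest idea to our proof is in Plan et al. [2017], who estimate a fixed signal by back-projecting Gaussian measurements and projecting onto a constraint set, with error controlled by the width. Talwar et al. [2014] used the width to control the effect of noise in mirror descent. Our proof applies the same principle to one Euclidean SGD step.

**SGD analysis.** The last-iterate argument is due to Shamir and Zhang [2013], and the weights $t$ are from Lacoste-Julien et al. [2012]. We reproduce both arguments in full. The nonconvex stopping rule and its descent argument follow Mokhtari et al. [2018] and [K21].

### 1.3 PRELIMINARIES

**Notation.** Let $D>0$ be the diameter of $\mathcal C$, let $w^\star$ solve (1), and put $F^\star=F(w^\star)$. The letter $c$ denotes positive absolute constants. The Euclidean projection $p=\Pi_{\mathcal C}(y)$ satisfies $\langle y-p,u-p\rangle\le0$, and hence $\|p-u\|\le\|y-u\|$, for all $u\in\mathcal C$.

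**Oracle.** A call $\mathrm{CSFO}(w,\Phi)$ returns $\Phi\hat g$. Given the past, $\hat g$ is independent of $\Phi$ and of the other calls in the same step. Its mean is a subgradient of $F$ at $w$ (the gradient, in the nonconvex case), and $\mathbb E\|\hat g\|^2\le G^2$.

**Functions.** For $u,w\in\mathcal C$ and a (sub)gradient $g$ at $w$, consider $F(u)-F(w)-\langle g,u-w\rangle$. The function $F$ is *$\lambda$-strongly convex* if this is always at least $\frac\lambda2\|u-w\|^2$, and *$\mu$-smooth* if it is always at most $\frac\mu2\|u-w\|^2$. Strong convexity has the standard consequences

$$F(w)-F^\star\ge\tfrac\lambda2\|w-w^\star\|^2,\qquad D\le 2G/\lambda.\tag{3}$$

The second follows by adding the defining inequalities at two diametral points. A point $w\in\mathcal C$ is an *$\alpha$-FOSP* (first-order stationary point) if $\langle\nabla F(w),w-u\rangle\le\alpha$ for all $u\in\mathcal C$.

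**Gaussian width.** Let $r\sim\mathcal N(0,I_d)$, and define

$$\omega=\mathbb E\max_{x\in\mathcal C}\langle r,x\rangle,\qquad W(e)=\max_{x,x'\in\mathcal C}\langle e,x-x'\rangle.$$

Then $W$ is a seminorm, $W(e)\le D\|e\|$, and $\mathbb EW(r)=2\omega$. Moreover,

$$D\le\sqrt{2\pi}\,\omega,\qquad \mathbb EW(r)^2\le4\omega^2+D^2\le(4+2\pi)\omega^2.\tag{4}$$

For the first bound, restrict the maximum defining $\omega$ to two diametral points. The second uses the Gaussian Poincaré inequality: a $D$-Lipschitz function of $r$ has variance at most $D^2$.

## 2 SGD WITH BACK-PROJECTED GRADIENTS

> **Algorithm BackSGD**
>
> Input: $w_1\in\mathcal C$, step sizes $\eta_t$, dimensions $m_t$, batch size $b$.
>
> For $t=1,\dots,T$:
>
> a. Draw independent $\Phi_t^{(1)},\dots,\Phi_t^{(b)}\in\mathbb R^{m_t\times d}$ with i.i.d. $\mathcal N(0,1/m_t)$ entries.
>
> b. Set $h_t=\frac1b\sum_{i}(\Phi_t^{(i)})^\top\,\mathrm{CSFO}(w_t,\Phi_t^{(i)})$.
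>
> c. Set $w_{t+1}=\Pi_{\mathcal C}(w_t-\eta_th_t)$.

The analysis rests on two lemmas. The first says that a projected step feels a gradient error $e$ only through $W(e)$.

**Lemma 2.1.** *Let $y,e\in\mathbb R^d$, $\eta>0$ and $p=\Pi_{\mathcal C}(y-\eta e)$. For all $u\in\mathcal C$,*

$$\langle y-p,u-p\rangle\le\eta W(e),\qquad\|p-u\|^2\le\|y-u\|^2+2\eta W(e).$$

*Proof.* The projection inequality gives $\langle y-p,u-p\rangle\le\eta\langle e,u-p\rangle\le\eta W(e)$. Twice the left side equals $\|y-p\|^2+\|p-u\|^2-\|y-u\|^2$. ∎

The second says that the compression error is small in the seminorm $W$.

**Lemma 2.2.** *Fix $g_1,\dots,g_b\in\mathbb R^d$, and let $\Phi_1,\dots,\Phi_b$ be independent $m\times d$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries. Put*

$$e=\frac1b\sum_i(\Phi_i^\top\Phi_ig_i-g_i),\qquad V=\frac1{mb^2}\sum_i\|g_i\|^2.$$

*Then $\mathbb Ee=0$, $\ \mathbb E\|e\|^2=(d+1)V$, and $\mathbb EW(e)^2\le49\,\omega^2V$.*

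*Proof.* Discard the terms with $g_i=0$. Let $v_i=g_i/\|g_i\|$ and $P_i=I-v_iv_i^\top$. Then $e=a+\xi$, where

$$a=\frac1b\sum_i(\|\Phi_iv_i\|^2-1)\,g_i,\qquad\xi=\frac1b\sum_i(\Phi_iP_i)^\top\Phi_ig_i.$$

Each $\|\Phi_iv_i\|^2$ has mean $1$ and variance $2/m$. Hence $\mathbb Ea=0$ and $\mathbb E\|a\|^2=2V$.

The matrix $\Phi_iP_i$ is independent of $\Phi_iv_i$. So, given all the $\Phi_iv_i$, the vector $\xi$ is centered Gaussian with covariance

$$\frac1{mb^2}\sum_i\|\Phi_ig_i\|^2P_i\ \preceq\ \sigma^2I,\qquad\sigma^2:=\frac1{mb^2}\sum_i\|\Phi_ig_i\|^2,\qquad\mathbb E\sigma^2=V.$$

This covariance has trace $(d-1)\sigma^2$, which gives the first two claims.

Add to $\xi$ a conditionally independent centered Gaussian that completes its covariance to $\sigma^2I$. Since $W^2$ is convex, Jensen's inequality gives $\mathbb EW(\xi)^2\le V\,\mathbb EW(r)^2$. Also $\mathbb EW(a)^2\le2D^2V$. By (4) and the triangle inequality,

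$$\big(\mathbb EW(e)^2\big)^{1/2}\le\big(2\sqrt\pi+\sqrt{4+2\pi}\big)\,\omega\sqrt V\le7\omega\sqrt V.\qquad∎$$

### 2.1 CONVERGENCE ANALYSIS

What remains is ordinary SGD analysis, carried out in Appendix A.

**Theorem 2.3.** *Run BackSGD with $b=1$ and $m_t\ge\min\{d,\ \omega^2/(D\beta_t)^2\}$.*

1. *[Strongly convex, smooth] Let $F$ be $\lambda$-strongly convex, with $F(w)-F^\star\le\frac\mu2\|w-w^\star\|^2$ on $\mathcal C$. For $\eta_t=2/(\lambda t)$ and $\beta_t=1/t$,*
$$\mathbb EF(w_T)-F^\star=O\Big(\frac{\mu G^2}{\lambda^2T}\Big).$$

2. *[Strongly convex] Let $F$ be $\lambda$-strongly convex. For the same $\eta_t$ and $\beta_t$, and $\bar w_T=\frac2{T(T+1)}\sum_{t\le T}t\,w_t$,*
$$\mathbb EF(w_T)-F^\star=O\Big(\frac{G^2(1+\log T)}{\lambda T}\Big),\qquad\mathbb EF(\bar w_T)-F^\star=O\Big(\frac{G^2}{\lambda T}\Big).$$

3. *[Convex] Let $F$ be convex. For $\eta_t=\varphi/\sqrt t$ and any $\beta_t\le1/\sqrt t$, in particular $\beta_t=1/t$,*
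$$\mathbb EF(w_T)-F^\star=O\Big(\Big(\frac{D^2}\varphi+\varphi G^2\Big)\frac{1+\log T}{\sqrt T}\Big).$$

*The implied constants are absolute.*

**Theorem 2.4.** *Let $F$ be continuously differentiable and $\mu$-smooth, and let each oracle call satisfy $\mathbb E\|\hat g-\nabla F(w)\|^2\le\zeta^2$. For $\alpha>0$ and $\rho\in(0,1)$, put*

$$\delta=\frac\alpha{G+\mu D},\qquad\gamma=\mu\delta^2,\qquad\beta=\min\Big\{\frac14,\frac\gamma{64GD}\Big\},\qquad\Delta=F(w_1)-F^\star.$$

*Run BackSGD with $\eta_t=1/\mu$ and*

$$m_t\ge\frac{\omega^2}{(D\beta)^2},\qquad b\ge\frac1\rho\max\Big\{1,\Big(\frac{16D\zeta}\gamma\Big)^2\Big\},\qquad T\ge\max\Big\{1,\frac{10\Delta}{\gamma\rho}\Big\}.$$

*Let $\tau$ be the first index with $\|w_{\tau+1}-w_\tau\|\le\delta$. With probability at least $1-\rho$, we have $\tau\le T$ and $w_\tau$ is a $2\alpha$-FOSP.*

Running the algorithm with $\alpha/2$ gives an $\alpha$-FOSP. The argument in [K21] also rescales $\alpha$ by a constant.

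## 3 THE LIFTING ALGORITHM

We return to (2), with independent $\Phi_t$ having i.i.d. $\mathcal N(0,1/m_t)$ entries. Section 2 does not depend on this section, whose proofs are in Appendix B.

The recommended lift can pull the iterate toward the origin by about $1/\sqrt{m_t}$. When $m_t$ is of order $t^2$, this pull is as large as the gradient step.

**Theorem 3.1.** *Let $T\ge8$ be even, let $m_1,\dots,m_T\le M$, and let $n\ge64M$. Put*

$$\mathcal C=\{(x,v)\in\mathbb R\times\mathbb R^n:\ |x|\le1,\ \|v\|\le n^{-1/2}\},\qquad w^\star=(1,0),\qquad F(w)=\tfrac12\|w-w^\star\|^2.$$

*Run (2) from any $w_1\in\mathcal C$ with exact gradients, $\eta_t=2/t$, and a lift of least Minkowski functional. Then*

$$\mathbb EF(w_T)-F^\star\ge\frac18\Big(1+\frac{64\sqrt M}T\Big)^{-2}.$$

Here $\lambda=\mu=1$, $\nabla F(w^\star)=0$, $2\le D\le3$, $\omega\le2$, and one may take $G=3$. The schedule of [K21], $m_t=\Theta(\min\{d,\omega^2t^2\})$, has $M=O(T^2)$ whatever its constant. The error is then bounded below independently of $T$, which refutes Parts 1 and 2 of [K21, Theorem 2.3]. A dimension-free $O(1/T)$ error requires $M=\Omega(T^3)$, and the next theorem shows that this is enough.

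**Theorem 3.2.** *Run (2) with any measurable lift and $m_t\ge\omega^2/(D\beta_t)^2$. In any step, $\Phi_t=I_d$ may be used instead.*

1. *The conclusions of Parts 1 and 2 of Theorem 2.3 hold with $\beta_t=t^{-3/2}$.*
2. *The conclusion of Part 3 of Theorem 2.3 holds with $\beta_t=1/t$.*
3. *If $\hat g_t$ in (2) is an average of $b$ stochastic gradients, then Theorem 2.4 holds with $\beta_t=c\min\{1,\ \sqrt\rho\,\gamma/(D(G+\mu D))\}$ for a small enough $c$.*

Some dependence on $\rho$ is necessary in Part 3 (Remark B.1). BackSGD avoids it by drawing a fresh matrix for each call, which does not change the number of scalars that the oracle returns.

## 4 EXTENSIONS AND CONCLUSIONS

**Other random matrices.** Gaussian entries are used in Section 2 only through Lemma 2.2. Appendix C proves the following replacement.

**Proposition 4.1.** *Suppose each matrix has independent centered columns $\phi_j$ with $\mathbb E\|\phi_j\|^2=1$, $\operatorname{Var}\|\phi_j\|^2\le K/k$, and $\mathbb Ee^{\langle\phi_j,y\rangle}\le e^{K\|y\|^2/k}$ for all $y$. Then, in Lemma 2.2, $\mathbb Ee=0$, $\mathbb E\|e\|^2\le c\,dV'$ and $\mathbb EW(e)^2\le c\,\omega^2V'$, where $V'=\frac K{kb^2}\sum_i\|g_i\|^2$.*

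Theorems 2.3 and 2.4 therefore hold when $k$ is at least $cK$ times the dimension required there. Matrices with i.i.d. subgaussian entries have $k=m$. Sparse Johnson–Lindenstrauss matrices, whose independent columns have $s$ entries $\pm s^{-1/2}$ with independent signs, have $k=s$ and $K=1$. For the $\ell_1$-ball or the simplex, this asks for $s$ of order $\log d/\beta^2$. We make no claim for smaller $s$.

**Concluding remarks.** The principle proposed in [K21] holds: gradients can be compressed to a dimension set by the Gaussian width without losing the rates of SGD. Removing the lift both repairs the theorem and shortens its proof. We have not revisited the privacy, distributed or Frank–Wolfe results of [K21]. Nor do we analyze (2) with a random square matrix once the required dimension exceeds $d$; Theorem 3.2 allows the identity there.

## A MISSING DETAILS FROM SECTION 2

### A.1 NONCONVEX FUNCTIONS

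*Proof of Theorem 2.4.* Let $\varepsilon_t=W(h_t-\nabla F(w_t))$. Split $h_t-\nabla F(w_t)$ into the compression error and the minibatch error. By Lemma 2.2, the $L^2$ norm of $\varepsilon_t$ given the past is at most

$$\frac{7\beta GD+D\zeta}{\sqrt b}\le\Big(\frac7{64}+\frac1{16}\Big)\sqrt\rho\,\gamma.$$

Together with Lemma 2.1 for $y=w_t-\nabla F(w_t)/\mu$, this gives, for all $u\in\mathcal C$,

$$\langle\nabla F(w_t),w_{t+1}-u\rangle\le\mu\langle w_t-w_{t+1},w_{t+1}-u\rangle+\varepsilon_t,\qquad\mathbb E[\varepsilon_t^2\mid\text{past}]\le\frac{\rho\gamma^2}{32}.\tag{5}$$

We use nothing else about the update. Let $s_t=\|w_{t+1}-w_t\|$. Taking $u=w_t$ in (5) and using smoothness gives the first inequality below. Cauchy–Schwarz and $\|\nabla F\|\le G$ give the second.

$$F(w_{t+1})\le F(w_t)-\tfrac\mu2s_t^2+\varepsilon_t,\qquad\max_{u\in\mathcal C}\langle\nabla F(w_t),w_t-u\rangle\le(G+\mu D)s_t+\varepsilon_t.\tag{6}$$

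*The algorithm stops.* Let $L=\min\{\tau-1,T\}$ and $S=\sum_{t\le\min\{\tau,T\}}\varepsilon_t^2$. The event $\{\tau\ge t\}$ is determined before step $t$, so

$$\mathbb ES\le\frac{\rho\gamma^2}{32}(\mathbb EL+1).$$

For $t\le L$ we have $\mu s_t^2>\gamma$. Sum the first inequality of (6) over these $t$, and use $\varepsilon_t\le\gamma/4+\varepsilon_t^2/\gamma$. This gives $\gamma L/4\le\Delta+S/\gamma$. Hence $\mathbb EL\le4\Delta/\gamma+\frac\rho8(\mathbb EL+1)$, and so

$$\mathbb EL\le\frac{5\Delta}\gamma+\frac\rho7,\qquad\Pr[\tau>T]\le\frac{\mathbb EL}T\le\frac\rho2+\frac\rho7.$$

*It stops at a stationary point.* If $\alpha\ge GD$, every point is an $\alpha$-FOSP. Otherwise $\gamma\le\alpha^2/(4GD)\le GD/4$, because $(G+\mu D)^2\ge4\mu GD$. Since $\Delta\le GD$, we get $\mathbb EL+1\le6GD/\gamma$. Therefore

$$\Pr[\tau\le T,\ \varepsilon_\tau>\alpha]\le\frac{\mathbb ES}{\alpha^2}\le\frac\rho{32}\cdot\frac{6GD\gamma}{\alpha^2}<\frac\rho7.$$

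The two failure probabilities sum to less than $\rho$. Outside these events, (6) shows that $w_\tau$ is a $2\alpha$-FOSP. ∎

### A.2 CONVEX FUNCTIONS

Write $f_t=\mathbb EF(w_t)-F^\star$ and $R_t(u)=\mathbb E\|w_t-u\|^2$.

**Lemma A.1** (after Shamir and Zhang [2013]). *Let $p_0=0$ and $p_1,\dots,p_T,A\ge0$. Suppose that, for all $t\le T$ and $u\in\{w^\star,w_1,\dots,w_t\}$,*

$$\mathbb E[F(w_t)-F(u)]\le p_{t-1}R_t(u)-p_tR_{t+1}(u)+A/t.\tag{7}$$

*Then $f_T\le3A(1+\ln T)/T$.*

*Proof.* Let $M_k$ be the average of $f_k,\dots,f_T$. Summing (7) over all $t$ with $u=w^\star$ gives $M_1\le\frac1T\sum_tA/t$. For $k<T$, summing over $t\ge k$ with $u=w_k$ gives

$$M_{k+1}-M_k=\frac{M_k-f_k}{T-k}\le\Big(\frac1{T-k}-\frac1{T-k+1}\Big)\sum_{t=k}^T\frac At.$$

Add these inequalities. The coefficient of each $A/t$ telescopes, leaving

$$f_T=M_T\le\frac AT+\sum_{t<T}\frac A{t(T-t)}=\frac AT\Big(1+2\sum_{t<T}\frac1t\Big).\qquad∎$$

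*Proof of Theorem 2.3.* Let $y_t=w_t-\eta_t\hat g_t$, and let $u\in\mathcal C$ be determined before step $t$. We claim that

$$R_{t+1}(u)\le\mathbb E\|y_t-u\|^2+14\eta_t\beta_tGD+2\eta_t^2G^2.$$

If $m_t\ge\omega^2/(D\beta_t)^2$, this follows from Lemmas 2.1 and 2.2 with $e=h_t-\hat g_t$. If $m_t\ge d$, use $\|w_{t+1}-u\|\le\|y_t-u-\eta_te\|$ and the first two claims of Lemma 2.2.

Expanding the square and using (strong) convexity, with $\lambda=0$ in Part 3, gives

$$\mathbb E\|y_t-u\|^2\le(1-\lambda\eta_t)R_t(u)-2\eta_t\mathbb E[F(w_t)-F(u)]+\eta_t^2G^2.\tag{8}$$

Therefore

$$\mathbb E[F(w_t)-F(u)]\le\Big(\frac1{2\eta_t}-\frac\lambda2\Big)R_t(u)-\frac{R_{t+1}(u)}{2\eta_t}+\frac32\eta_tG^2+7\beta_tGD.\tag{9}$$

*Part 3.* Put $p_t=\sqrt t/(2\varphi)$. Then $(p_t-p_{t-1})R_t(u)\le D^2/(2\varphi\sqrt t)$. Also $2GD\le D^2/\varphi+\varphi G^2$ and $1/\sqrt t\le\sqrt T/t$. So (9) gives (7) with $A=5\sqrt T\,(D^2/\varphi+\varphi G^2)$, and Lemma A.1 applies.

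*Parts 1 and 2.* Since $D\le2G/\lambda$, (9) gives (7) with $p_t=\lambda t/4$ and $A=17G^2/\lambda$. Lemma A.1 yields the last-iterate bound of Part 2.

Now take $u=w^\star$ in (7), and write $R_t=R_t(w^\star)$. By (3), $f_t/2\ge\lambda R_t/4$, so

$$\frac{f_t}2\le\frac\lambda4\big[(t-2)R_t-tR_{t+1}\big]+\frac At.$$

Multiply by $t$, use $t(t-2)\le(t-1)^2$, and sum:

$$\frac12\sum_{t\le T}tf_t+\frac\lambda4T^2R_{T+1}\le AT.$$

By convexity, $\mathbb EF(\bar w_T)-F^\star\le4A/(T+1)$. Also $R_{T+1}\le4A/(\lambda T)$ for every $T\ge1$, and $R_1\le4G^2/\lambda^2$. Part 1 follows from $f_T\le\frac\mu2R_T$. ∎

### A.3 ON THE HYPOTHESES

**Remark A.2 (Normalization).** Let $\mathcal C$ be a centered ball of radius $\epsilon$, so small that the unnormalized rule $m_t=\Theta(\omega^2t^2)$ permits $m_t=1$ for all $t\le T$. Let $F(w)=\langle g,w\rangle$ with $g$ uniform on the unit sphere. Given $T$ adaptive linear measurements, the conditional mean of $g$ is its projection onto the measured directions. By rotation invariance, this projection has expected squared norm at most $T/d$. So every algorithm has expected error at least $\epsilon(1-\sqrt{T/d})$, which is at least $GD/4$ for $d\ge4T$.

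**Remark A.3 (Smoothness at the minimizer).** We use the rare-jump mechanism of Beretta et al. [2026]. Let $\mathcal C=[0,1]$, $F(w)=w+w^2/2$ and $\eta_t=2/t$. In dimension one, (2) is plain projected SGD. For $1\le k\le T/16$, add independent noise to the gradient at time $T-k$, equal to $\pm10k$ with probability $1/(200k^2)$ each and $0$ otherwise. Then $\lambda=\mu=1$ and $G^2\le5$.

With probability at least $1/(400k^2)$, the last nonzero noise is $-10k$. In that case $w_{T-k+1}\ge16k/T$, and each later step lowers the iterate by at most $8/T$. Hence $w_T\ge8k/T$. Summing over these disjoint events gives $\mathbb EF(w_T)-F^\star=\Omega(\log T/T)$.

## B MISSING DETAILS FROM SECTION 3

*Proof of Theorem 3.1.* The Minkowski functional of $\mathcal C$ is the norm $N(x,v)=\max\{|x|,\sqrt n\|v\|\}$. Put $\kappa=1/(16\sqrt M)$. We first show that, for fixed $y=(x,v)$ and $m\le M$,

$$\mathbb E\min\{N(w):\Phi w=\Phi y\}\le(1-\kappa)N(y).\tag{10}$$

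By homogeneity, assume $N(y)=1$. Write $\Phi=[\,a\mid B\,]$, where $a$ is the first column, and put $z=2\kappa xa+Bv$. Then $\mathbb E\|z\|^2=4\kappa^2x^2+\|v\|^2\le1/(32M)$. So $\|z\|^2\le1/(8M)$ with probability at least $3/4$.

The least singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Taking $s=3\sqrt n/8\ge3$ gives $\sigma_{\min}(B)\ge\sqrt n/(2\sqrt M)$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. When they do, let $w=((1-2\kappa)x,\ B^+z)$, where $B^+$ is the pseudoinverse. Then $\Phi w=\Phi y$ and $\sqrt n\|B^+z\|\le1/\sqrt2$, so $N(w)\le1-2\kappa$. Otherwise take $w=y$. This proves (10).

For $t\ge2$, the point $y_t=w_t-\eta_t\nabla F(w_t)=(1-\frac2t)w_t+\frac2tw^\star$ lies in $\mathcal C$, so $\theta_t=\Phi_ty_t$. Let $q_t=1-\mathbb EN(w_t)\ge0$. By (10) and the convexity of $N$, for $t\ge T/2$,

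$$q_{t+1}\ge\kappa+(1-\kappa)(1-2/t)\,q_t\ge\kappa+(1-\kappa-4/T)\,q_t.$$

Iterating $T/2$ times gives

$$q_T\ge\frac{(1-e^{-2})\,\kappa}{\kappa+4/T}\ge\frac12\Big(1+\frac{64\sqrt M}T\Big)^{-1}.$$

Finally, $\|w_T-w^\star\|\ge1-N(w_T)$, so $\mathbb EF(w_T)\ge q_T^2/2$ by Jensen's inequality. ∎

**Remark B.1.** On the same set, take $F(x,v)=-x$, $w_1=0$, $\mu=G=1$, $\alpha=1/4$, exact gradients, and $n\ge m$. Then $N(w_2)\le\sqrt n\|B^+a\|$. So the stopping rule fires at $t=1$ with a positive probability that does not depend on $b$ or $T$. The output $w_1$ is not a $2\alpha$-FOSP. Thus (2) cannot succeed with probability $(1-\rho)^2$ for every $\rho$ when $m$ is independent of $\rho$, as it is in [K21, Theorem 2.4].

*Proof of Theorem 3.2.* Let $Z_t=\sup_{x\in\mathcal C-\mathcal C}\big|\|\Phi_tx\|-\|x\|\big|$. The matrix deviation inequality [Liaw et al., 2017, Theorem 1.4] gives $Z_t\le c(\omega+sD)/\sqrt{m_t}$ with probability at least $1-e^{-s^2}$, for each $s\ge0$. By (4), $(\mathbb EZ_t^4)^{1/4}\le z_t:=c\beta_tD$. Steps with $\Phi_t=I_d$ have $Z_t=0$ and no compression error.

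*Parts 1 and 2.* Take $y_t$ and $u$ as in the proof of Theorem 2.3. Projection onto $\Phi_t\mathcal C$ gives

$$\|w_{t+1}-u\|\le\|\Phi_t(w_{t+1}-u)\|+Z_t\le\|\Phi_t(y_t-u)\|+Z_t.$$

Put $Y^2=\mathbb E\|y_t-u\|^2$. Since $y_t-u$ is independent of $\Phi_t$, we get $R_{t+1}(u)\le(Y+z_t)^2$. Using $Y\le\sqrt{R_t(u)}+\eta_tG$ in the cross term,

$$R_{t+1}(u)\le Y^2+R_t(u)/t+(t+2)z_t^2+\eta_t^2G^2.$$

With (8), this yields

$$\mathbb E[F(w_t)-F(u)]\le\Big(\frac{1+1/t}{2\eta_t}-\frac\lambda2\Big)R_t(u)-\frac{R_{t+1}(u)}{2\eta_t}+\eta_tG^2+\frac{3tz_t^2}{2\eta_t}.$$

In Part 1, this is (7) with $p_t=\lambda t/4$ and $A=O(G^2/\lambda+\lambda D^2)=O(G^2/\lambda)$. In Part 2, using $R_t(u)\le D^2$, it gives (7) with $p_t=\sqrt t/(2\varphi)$ and $A=O(\sqrt T(D^2/\varphi+\varphi G^2))$. Section A.2 derives all the stated rates from these instances of (7).

*Part 3.* Let $h_t=\Phi_t^\top\Phi_t\hat g_t$. The projection inequality in $\Phi_t\mathcal C$ reads

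$$\langle h_t,w_{t+1}-u\rangle\le\mu\langle\Phi_t(w_t-w_{t+1}),\Phi_t(w_{t+1}-u)\rangle.$$

The vectors $w_t-w_{t+1}$, $w_{t+1}-u$ and their sum lie in $\mathcal C-\mathcal C$, where $\Phi_t$ changes squared norms by at most $Z_t(2D+Z_t)$. By polarization, the first inequality of (5) holds with

$$\varepsilon_t=W(h_t-\nabla F(w_t))+\tfrac32\mu Z_t(2D+Z_t).$$

Apply Lemma 2.2 to the single vector $\hat g_t$. The conditional $L^2$ norm of $\varepsilon_t$ is then at most $D\zeta/\sqrt b+O(\beta_tD(G+\mu D))$. The choices of $b$ and $\beta_t$ give the second inequality of (5), and Section A.1 completes the proof. ∎

## C MISSING DETAILS FROM SECTION 4

*Proof of Proposition 4.1.* We use Talagrand's comparison theorem [Liaw et al., 2017, Theorem 4.1] in the following form. If $\mathbb Ee^{\langle\xi,x\rangle}\le e^{\sigma^2\|x\|^2}$ for all $x$, then $W(\xi)\le c\sigma(\omega+sD)$ with probability at least $1-e^{-s^2}$, for each $s\ge0$. By (4), such a vector has $\mathbb EW(\xi)^2\le c\sigma^2\omega^2$. It also has $\mathbb E\|\xi\|^2\le2d\sigma^2$.

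Since $\mathbb E\Phi^\top\Phi=I$, we have $\mathbb Ee=0$. Split each $\Phi_i^\top\Phi_i-I$ into its diagonal and off-diagonal parts. The diagonal parts contribute a vector $a$ with $\mathbb E\|a\|^2\le V'$, and hence $\mathbb EW(a)^2\le2\pi\omega^2V'$.

For $J\subseteq\{1,\dots,d\}$, let $\Phi_J$ be $\Phi$ with the columns outside $J$ set to zero. The off-diagonal part of $\Phi^\top\Phi$ is the average of $4\Phi_J^\top\Phi_{J^c}$ over all $J$ (the usual decoupling identity). By convexity, it suffices to fix $J$ and bound

$$\xi=\frac4b\sum_i\Phi_{i,J}^\top\,y_i,\qquad y_i=\Phi_{i,J^c}\,g_i.$$

The columns in $J$ are independent of the $y_i$. Given the $y_i$, the vector $\xi$ therefore satisfies the hypothesis above with $\sigma^2=\frac{16K}{kb^2}\sum_i\|y_i\|^2$. Since $\mathbb E\|y_i\|^2\le\|g_i\|^2$, we have $\mathbb E\sigma^2\le16V'$, and both bounds follow. ∎
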